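# An elementary proof of the Hofbauer–Schlag theorem on imitation in cyclic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two large populations play a cyclic $2\times2$ game, and individuals revise their strategies by sequential proportional observation of $n$ others. Hofbauer and Schlag (2000) showed that the Nash equilibrium is unstable in discrete time, but that for $n\ge2$ and small revision rates in a fixed ratio there is an attracting invariant curve close to it. We give a self-contained proof of all six parts of their theorem. One explicit Lyapunov function proves convergence in continuous time, locates the discrete time attractor, and determines the sign of the Hopf coefficient. For small enough rates the curve has any prescribed finite order of smoothness and attracts every interior orbit other than the equilibrium.

**Key words:** Imitation – Matching Pennies – Lyapunov function – Invariant curve – Discretization

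**JEL-classification:** C73

## 1 Introduction

Matching Pennies is a standard test of whether simple learning rules can find a mixed equilibrium. The standard replicator dynamics circles around the equilibrium, whereas the adjusted replicator dynamics converges to it (Maynard Smith, 1982, Appendix J). Hofbauer and Schlag (2000), henceforth HS, connect the two through the imitation rules SPOR$_n$ of Schlag (1999), where $n$ is the sample size. Their main result, Theorem 2, describes long run play in discrete time. The equilibrium always repels. For $n\ge2$ the boundary also repels if revision rates lie below a threshold, and for small rates the attractor in between is a small closed curve.

The argument in HS draws on several outside results. Convergence in continuous time comes from a divergence calculation in Hofbauer and Sigmund (1988) and the theorems of Poincaré–Bendixson and Bendixson–Dulac. It is carried over to discrete time by the perturbation theory of attractors (Stuart, 1994). The curve comes from the bifurcation theorem of Hofbauer and Iooss (1984). A stability criterion for the boundary, and the inequality behind the bound $(n-1)/2n$, are stated without proof.

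We prove the theorem using only calculus and compactness. The main simplification is an explicit function $V$ which, for $n\geq2$ and small step size $\gamma$, satisfies
$$V(Tz)-V(z)\le-\kappa\gamma|z|^4+C\gamma^2|z|^2$$
on the whole open state space. Here $T$ is the imitation map and $|z|$ is the distance to the equilibrium. The first term comes from the differential equation and the second from overshooting. They balance at distance of order $\sqrt\gamma$, which locates the attractor. The first term also forces the Hopf coefficient to be negative, so this coefficient never has to be computed.

Several ingredients are borrowed. In symmetric Matching Pennies, the product of the four strategy frequencies is a known Lyapunov function for the adjusted replicator dynamics (see, e.g., Traulsen et al., 2005). Our function covers all cyclic games and all strictly decreasing multipliers. Making such a function strict by a small correction is an idea going back to Matrosov (see Malisoff and Mazenc, 2009). At the boundary we use average Lyapunov functions (Hofbauer et al., 1987; Hofbauer, 1994) together with the eigenvalue comparison of HS. The final step, by normal form and graph transform, is the classical route to invariant circles (Ruelle and Takens, 1971; Lanford, 1973), and we carry it out in full. The circle of radius of order $\sqrt\gamma$ for Euler schemes is due to Hofbauer and Iooss (1984).

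Section 2 sets up the dynamics. Section 3 constructs the Lyapunov function and reproves Theorem 1 of HS. Section 4 treats discrete time and ends with their Theorem 2. Section 5 concludes.

## 2 Imitating in cyclic 2×2 games

Rescale each player's payoff interval to $(0,1)$. Let $p$ and $q$ be the frequencies of the first strategy in the two populations, let $\pi^k(p,q)$ be the average payoff in population $k$, and let $E=(\hat p,\hat q)$ be the unique Nash equilibrium, which is interior. We also describe a state by $z=(x,y)=(p-\hat p,\,q-\hat q)$.

As the game is cyclic, strategies can be labelled so that the payoff advantage of the first strategy is $ay$ in population 1 and $-bx$ in population 2, with $a,b>0$. Thus
$$\pi^1(p,q)=\pi^1(\hat p,q)+axy,\qquad \pi^2(p,q)=\pi^2(p,\hat q)-bxy. \tag{1}$$
With revision rates $\gamma_1,\gamma_2\in(0,1]$, the rule SPOR$_n$ induces the map $T:(p,q)\mapsto(p',q')$ given by
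$$p'=p+\gamma_1\,a\,p(1-p)\,y\,\Phi(\pi^1),\qquad q'=q-\gamma_2\,b\,q(1-q)\,x\,\Phi(\pi^2), \tag{2}$$
where
$$\Phi(u)=\Phi_n(u)=1+(1-u)+\dots+(1-u)^{n-1}=\frac{1-(1-u)^n}{u}.$$
We also allow $n=\infty$, with $\Phi_\infty(u)=1/u$. These are equations (4) and (5) of HS.

Equivalently, if a strategy earns $u_i$ in population $k$, whose average payoff is $u$, then its frequency is multiplied by
$$1+\gamma_k(u_i-u)\Phi(u). \tag{3}$$
This factor is positive because $u\Phi(u)\le1$. Hence $T$ maps the open square, and each edge, into itself. Our first lemma uses a sign pattern argument of the kind found in Gale and Nikaido (1965).

**Lemma 1** *$T$ is injective on the closed square.*

*Proof.* The function $u\Phi(u)$ is nondecreasing and at most 1, and $\Phi$ is nonincreasing. So for each $v\in(0,1)$ the function $G_v(u)=(u-v)\Phi(u)$ satisfies $G_v<1$ and $G_v'\ge0$.

Let $u=\pi^1$, and let $u_1,u_2$ be the payoffs of the two strategies in population 1, which depend only on $q$. Then $\partial u/\partial p=ay$ and
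$$p'=p+\gamma_1(1-p)G_{u_2}(u)=p-\gamma_1\,p\,G_{u_1}(u).$$
Differentiating the first expression if $y\ge0$, and the second if $y\le0$, gives $\partial p'/\partial p>0$. Since $u$ is affine in $y$, we have $\partial(y\Phi(u))/\partial q=G_v'(u)$ with $v=\pi^1(p,\hat q)$. Hence $\partial p'/\partial q\ge0$. In the same way $\partial q'/\partial q>0$ and $\partial q'/\partial p\le0$.

Now $Tz-T\tilde z=J(z-\tilde z)$, where $J$ is the average of the Jacobian along the segment from $\tilde z$ to $z$. The entries of $J$ have the same signs as above, so $\det J>0$. □

In particular $T$ maps $X=(0,1)^2\setminus\{E\}$ into itself. We call a set $K$ *invariant* if $TK=K$.

## 3 The continuous time benchmark

Allowing each population its own multiplier $\Phi^k$, the differential equation behind (2) is
$$\dot x=M_1y,\quad \dot y=-M_2x,\qquad M_1=a\,p(1-p)\Phi^1(\pi^1),\quad M_2=b\,q(1-q)\Phi^2(\pi^2). \tag{4}$$

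**Theorem 1** *Let $\Phi^1,\Phi^2$ be continuous, positive and strictly decreasing. Then $E$ is stable for (4) and attracts every interior solution.*

The idea is that without the terms in $xy$ in (1), equation (4) would be separable and would have a constant of motion. Both omitted terms make this quantity decrease.

*Proof.* Put
$$H=\int_{\hat p}^{p}\frac{(s-\hat p)\,\Phi^2(\pi^2(s,\hat q))}{a\,s(1-s)}\,ds+\int_{\hat q}^{q}\frac{(s-\hat q)\,\Phi^1(\pi^1(\hat p,s))}{b\,s(1-s)}\,ds .$$
This function vanishes at $E$, is at least a positive multiple of $|z|^2$, and tends to infinity at the boundary. With $u=\pi^1(\hat p,q)$ and $v=\pi^2(p,\hat q)$, equation (1) gives
$$\dot H=xy\,\Phi^2(v)\big[\Phi^1(u+axy)-\Phi^1(u)\big]+xy\,\Phi^1(u)\big[\Phi^2(v)-\Phi^2(v-bxy)\big]. \tag{5}$$
Both terms are negative when $xy\ne0$, and away from $E$ solutions cross the lines $x=0$ and $y=0$ transversally. So $H$ decreases strictly along solutions in $X$, and $E$ is stable.

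Each interior solution stays in a compact sublevel set of $H$. A subsequence of its time shifts therefore converges to a solution on which $H$ is constant. That solution must be $E$, so $H\to0$. □

For discrete time we need a derivative that is also negative on the two lines.

**Lemma 2** *Let $\Phi^k=c_k\Phi_n$ with $c_k>0$ and $n\ge2$. There are $\varepsilon,\kappa>0$ such that*
$$V=H+\varepsilon\,xy(x^2-y^2)$$
*satisfies $V\ge\kappa|z|^2$ and $\dot V\le-\kappa|z|^4$ on the open square. Moreover $\dot V=O(|z|^4)$.*

*Proof.* Since $\Phi_n'<0$ on the compact range of payoffs, (5) shows that $-\dot H$ lies between two positive multiples of $x^2y^2$. The derivative of $xy(x^2-y^2)$ along (4) is
$$3(M_1+M_2)x^2y^2-M_1y^4-M_2x^4 .$$
So $\dot V=O(|z|^4)$, and for small $\varepsilon$,
$$\dot V\le-\varepsilon\,(x^2y^2+M_1y^4+M_2x^4).$$
The bracket is positive on the closed square except at $E$, because $M_1>0$ where $x=0$ and $M_2>0$ where $y=0$. It is at least a positive multiple of $|z|^4$ near $E$, and hence everywhere by compactness. For small $\varepsilon$ the lower bound on $V$ follows from that on $H$. □

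## 4 The dynamics in discrete time

We first decide when the boundary repels. We then trap the orbits in an annulus, and finally show that for small rates the images of this annulus shrink to a curve.

### 4.1 Behavior close to the boundary

The boundary is *attracting* if it is asymptotically stable. It is *repelling* if there is a $\delta>0$ such that along every interior orbit all four frequencies eventually remain above $\delta$.

Let $(\xi_1,\xi_2,\xi_3,\xi_4)=(p,\,1-q,\,1-p,\,q)$, with indices taken modulo 4. Number the edges along the best reply cycle, starting from the corner $(p,q)=(0,1)$. Edge $j$ leads from corner $j$ to corner $j+1$. Along it $\xi_j$ rises from 0 to 1, and the payoff of the moving population $k=k(j)$ rises from $l_j$ to $m_j$, say. By (3), the logarithmic growth rate of $\xi_j$ at corner $j$ and the logarithmic decay rate of $1-\xi_j$ at corner $j+1$ are
$$e_j=\log\big(1+\gamma_k(m_j-l_j)\Phi(l_j)\big),\qquad d_j=-\log\big(1-\gamma_k(m_j-l_j)\Phi(m_j)\big).$$
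Both are positive. Following HS, put $\rho=\prod_j e_j/d_j$.

**Lemma 3** *If $\rho<1$, the boundary is attracting. If $\rho>1$, it is repelling, and there are $N\in\mathbb N$, $\delta_1>0$ and a function $P=\prod_j\xi_j^{\beta_j}$ with all $\beta_j>0$ such that $P\circ T^N\ge\min(2P,\delta_1)$.*

*Proof.* Choose positive exponents with $\beta_{j+1}d_{j-1}=\rho^{-1/4}\beta_je_j$. The definition of $\rho$ makes these four equations consistent. By (3), the function $g=\log(P\circ T/P)$ extends continuously to the closed square. At corner $j$ the vanishing frequencies are $\xi_j$ and $\xi_{j+1}=1-\xi_{j-1}$, so there
$$g=\beta_je_j-\beta_{j+1}d_{j-1}=\beta_je_j(1-\rho^{-1/4}).$$
Thus, on a neighborhood $U$ of the corners, $g$ has the sign of $\rho-1$ and is bounded away from zero.

On edge $j$ the increments of $\xi_j$ are nonnegative, and outside $U$ they are bounded away from zero. So boundary orbits spend a uniformly bounded number of rounds outside $U$. Hence $\sum_{t<N}g\circ T^t$ tends, uniformly on the boundary, to $+\infty$ if $\rho>1$ and to $-\infty$ if $\rho<1$. Fix a large $N$. By continuity there is a $\delta_0>0$ such that on $\{P\le\delta_0\}$
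$$P\circ T^N\ge2P\quad\text{if }\rho>1,\qquad P\circ T^N\le P/2\quad\text{if }\rho<1.$$
In the first case let $\delta_1>0$ be the minimum of $P\circ T^N$ on the compact set $\{P\ge\delta_0\}$. As $g$ is bounded, $P$ changes by a bounded factor during the intermediate rounds, and both claims follow by iteration. □

To compare $\rho$ with 1 we need the slope of $\psi=1/\Phi$.

**Lemma 4** *For $2\le n<\infty$ we have $\frac{n-1}{2n}<\psi'<1$ on $(0,1)$.*

*Proof.* Put $s=1-u$ and $D=\sum_{i=0}^{n-2}(i+1)s^i$. Then $\psi'=D/\Phi^2$ and
$$\Phi^2=D+ns^{n-1}+\sum_{i=0}^{n-2}(i+1)s^{2n-2-i}.$$
The last sum is less than $D$. Also $D>\binom n2s^{n-1}$, so $ns^{n-1}<2D/(n-1)$. Therefore $D<\Phi^2<\frac{2n}{n-1}D$. □

**Proposition 1** *For $n=1$ we always have $\rho<1$. For $n=\infty$ we have $\rho>1$ if both $\gamma_k<1$. For $2\le n<\infty$ there is a number $\gamma(n)\in(\frac{n-1}{2n},1)$ such that $\rho>1$ if both $\gamma_k<\gamma(n)$, and $\rho<1$ if both $\gamma_k>\gamma(n)$. Moreover $\gamma(n)\to1$ as $n\to\infty$.*

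*Proof.* Let $\sigma_j=(\psi(m_j)-\psi(l_j))/(m_j-l_j)$. Multiplying out, as in equation (16) of HS, gives
$$\exp(e_j-d_j)-1=\gamma_k(m_j-l_j)^2\,\Phi(l_j)\Phi(m_j)\,(\sigma_j-\gamma_k).$$
So $e_j-d_j$ has the sign of $\sigma_j-\gamma_k$. This settles $n=1$, where $\sigma_j=0$, and $n=\infty$, where $\sigma_j=1$.

For the other values of $n$, Lemma 4 gives $\sigma_j\in(\frac{n-1}{2n},1)$. By strict concavity of the logarithm, $e_j/\gamma_k$ decreases and $d_j/\gamma_k$ increases strictly with $\gamma_k$. So $\rho$ is strictly decreasing in each rate. On the diagonal $\gamma_1=\gamma_2$ it takes the value 1 at a unique point $\gamma(n)$, which lies in $[\min_j\sigma_j,\max_j\sigma_j]$. Finally, each $\sigma_j\to1$ as $n\to\infty$, because $1/\Phi_n(u)\to u$. □

### 4.2 Behavior in the interior

The linear part of $T$ at $E$ has the form $(x,y)\mapsto(x+\eta_1y,\ y-\eta_2x)$ with $\eta_1,\eta_2>0$. So $Q=\eta_2x^2+\eta_1y^2$ satisfies
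$$Q(Tz)=(1+\eta_1\eta_2)\,Q(z)+O(|z|^3), \tag{6}$$
and $E$ repels all nearby orbits.

We call a set *annulus-shaped* if it is the intersection of a sequence of closed topological annuli around $E$, each contained in the interior of its predecessor.

**Proposition 2** *If $\rho>1$, then $X$ has a largest compact invariant subset $A=A_n$. It is annulus-shaped and asymptotically stable, and it attracts every compact subset of $X$ uniformly. For fixed $\gamma_1,\gamma_2<1$, every neighborhood of $A_\infty$ contains $A_n$ for all large $n$.*

*Proof.* There are $\lambda>1$ and $\delta_1>0$ such that on the closed square
$$P\circ T^N\ge\min(\lambda P,\delta_1),\qquad Q\circ T^N\ge\min(\lambda Q,\delta_1). \tag{7}$$
The first inequality is Lemma 3. The second holds near $E$ by (6), and elsewhere by compactness, since $Q\circ T^N$ vanishes only at $E$ by Lemma 1.

For small $\delta<\delta_1$ let $R=\{P\ge\delta,\ Q\ge\delta\}$. As $\log P$ is concave, $R$ is a compact convex set with a small open ellipse around $E$ removed. By (7), $T^N$ maps $R$ into its interior. By Lemma 1 the sets $T^{jN}R$ are again annuli around $E$, so
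$$A=\bigcap_{j\ge0}T^{jN}R$$
is annulus-shaped and satisfies $T^NA=A$.

Let $K\subset X$ be compact. Applying (7) repeatedly to $K,TK,\dots,T^{N-1}K$ shows that $T^tK\subset R$ for all large $t$. So for each $j$, eventually $T^tK\subset T^{jN}R$. Thus $A$ attracts $K$ uniformly, and contains $K$ if $T^NK=K$. Taking $K=TA$ gives $TA\subset A$, and then $A=T^NA\subset TA$. Hence $A$ is the largest compact invariant subset of $X$. It is stable because it is invariant and attracts its neighborhood $R$ uniformly.

For the last claim take $P$, $Q$ and $N$ from the case $n=\infty$, and write $T_n$ for the map with sample size $n$. On the range of payoffs $\Phi_n\to\Phi_\infty$ in $C^1$. So the factors (3) converge uniformly, and the maps $T_n$, which all fix $E$, converge in $C^1$. It follows that the ratios $P\circ T_n^N/P$ and $Q\circ T_n^N/Q$ converge uniformly. After slightly reducing $\lambda$ and $\delta_1$, (7) therefore holds for all large $n$, and the same $R$ serves for all of them.

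Given an open set $U\supset A_\infty$, choose $j$ with $T_\infty^{jN}R\subset U$. Then $A_n\subset T_n^{jN}R\subset U$ for large $n$. □

### 4.3 Behavior for small step sizes

Fix $n\ge2$ and $c_1,c_2>0$, and let $\gamma_k=\gamma c_k$. Then $Tz=z+\gamma F(z)$, where $F$ is the vector field (4) with $\Phi^k=c_k\Phi_n$. For small $\gamma$ the attractor $A$ exists by Propositions 1 and 2. All constants below are independent of $\gamma$.

**Proposition 3** *Let $r\ge1$ be an integer. For all sufficiently small $\gamma$, the set $A$ is a simple closed $C^r$ curve around $E$, all of whose points are at distance of order $\sqrt\gamma$ from $E$.*

*Proof. Step 1: location.* The diagonal entries of the Hessian of $V$ are $O((p(1-p))^{-2})$ and $O((q(1-q))^{-2})$, and the mixed entry is bounded. The components of the step $\gamma F$ are $O(\gamma|z|\,p(1-p))$ and $O(\gamma|z|\,q(1-q))$. For small $\gamma$, the quantities $p(1-p)$ and $q(1-q)$ change by at most a factor of 2 along the step. Taylor's formula and Lemma 2 therefore give, on the whole open square,
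$$V(Tz)-V(z)\le-\kappa\gamma|z|^4+C\gamma^2|z|^2. \tag{8}$$
Choose $z\in A$ so that $Tz$ maximizes $V$ on $A$. The left side of (8) is then nonnegative, so $|z|^2\le C\gamma/\kappa$. Hence $\max_AV=V(Tz)=O(\gamma)$, and all of $A$ lies within $O(\sqrt\gamma)$ of $E$.

*Step 2: coordinates.* After multiplying $F$ by a constant and dividing $\gamma$ by it, $F$ has eigenvalues $\pm i$ at $E$. Take a complex linear coordinate $\zeta$ in which its linear part is $i\zeta$. For $j+l\geq2$, adding $d\,\zeta^j\bar\zeta^{\,l}$ to the coordinate changes the coefficient of this monomial in $\dot\zeta$ by $i(j-l-1)d$, and changes no other term of degree at most $j+l$. So we can remove all quadratic terms, and then all cubic terms but one. Near $E$ this leaves the usual normal form
$$\dot\zeta=i\zeta+\mu|\zeta|^2\zeta+O(|\zeta|^4).$$

Since $\dot V$ has no quadratic terms, the quadratic part of $V$ is invariant under rotation. Thus $V=\alpha|\zeta|^2+O(|\zeta|^3)$ with $\alpha>0$. Now average $\dot V$ over the circle $|\zeta|=s$. The term $i\zeta$ contributes zero, since it differentiates $V$ along the circle. The average is therefore $2\alpha(\operatorname{Re}\mu)s^4+O(s^5)$, and Lemma 2 forces $\operatorname{Re}\mu<0$. Scale $\zeta$ so that $\mu=-\frac12+i\nu$ with $\nu$ real.

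By Taylor's formula, $T$ takes the form $\zeta'=\zeta+\gamma\dot\zeta+\gamma^2S(\zeta,\gamma)$, where $S$ is smooth and $O(|\zeta|^2)$. Substituting $\zeta=\sqrt\gamma\,Z$ gives
$$\frac{Z'}{Z}=1+i\gamma+\gamma^2\mu|Z|^2+O(\gamma^{5/2})=\exp\Big(i\gamma+\gamma^2\big(\tfrac12+\mu|Z|^2\big)+O(\gamma^{5/2})\Big).$$
In the coordinates $\theta=\arg Z+\nu\log|Z|^2$ and $w=|Z|^{-2}-1$, this becomes
$$\theta'=\theta+\gamma+\nu\gamma^2+O(\gamma^{5/2}),\qquad w'=(1-\gamma^2)\,w+(1+w)\,O(\gamma^{5/2}). \tag{9}$$
The error bounds are uniform on bounded sets of $Z\ne0$. The errors come from smooth Taylor remainders evaluated at $\sqrt\gamma Z$. So on the band $B=\{|w|\le\frac12\}$, where $Z$ is bounded away from $0$ and $\infty$, their derivatives up to order $r+1$ are also $O(\gamma^{5/2})$.

By Step 1, (9) applies on $A$. Since $TA=A$, the number $m=\max_A|w|$ satisfies $m\le(1-\gamma^2)m+(1+m)O(\gamma^{5/2})$. Hence $m=O(\sqrt\gamma)$, and $A\subset B$ for small $\gamma$.

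*Step 3: the curve.* Let $\mathcal G$ be the set of $2\pi$-periodic $C^{r+1}$ functions $h$ with $|h^{(j)}|\le\frac12$ for $0\le j\le r+1$. Along the graph $w=h(\theta)$ of such a function, the map $\theta\mapsto\theta'$ differs from a rotation by $O(\gamma^{5/2})$ in $C^{r+1}$. It is thus a diffeomorphism of the circle, and its inverse is likewise within $O(\gamma^{5/2})$ of a rotation. So $T$ maps the graph of $h$ onto the graph of a function $\tilde h$. The chain rule gives, uniformly in $h\in\mathcal G$,
$$\tilde h^{(j)}(\theta')=(1-\gamma^2)\,h^{(j)}(\theta)+O(\gamma^{5/2}),\qquad 0\le j\le r+1.$$
As $\gamma^{5/2}=o(\gamma^2)$, we have $\tilde h\in\mathcal G$ for small $\gamma$.

Let $h_1,h_2\in\mathcal G$ have sup distance $\Delta$. By (9), the images of $(\theta,h_1(\theta))$ and $(\theta,h_2(\theta))$ differ by $O(\gamma^{5/2})\Delta$ in the first coordinate and by at most $(1-\gamma^2+O(\gamma^{5/2}))\Delta$ in the second. The slope of $\tilde h_2$ is at most $\frac12$ in absolute value, so for small $\gamma$
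$$\sup|\tilde h_1-\tilde h_2|\le(1-\gamma^2/2)\,\Delta .$$

The band $B$ is a union of graphs of constant functions in $\mathcal G$. Hence $TB\subset B$, and $T^tB$ is a union of graphs from $\mathcal G$ at mutual distance at most $(1-\gamma^2/2)^t$. The nested intersection $\Gamma=\bigcap_tT^tB$ therefore has exactly one point over each $\theta$. It is the graph of a uniform limit of functions in $\mathcal G$, and this limit is $C^r$ by the Arzelà–Ascoli theorem.

Since $\Gamma$ is a compact invariant subset of $X$, we have $\Gamma\subset A$. Conversely $A=T^tA\subset T^tB$ for all $t$. So $A=\Gamma$, and $|\zeta|^2=\gamma(1+O(\sqrt\gamma))$ on this curve by Step 2. □

### 4.4 The theorem for the SPOR$_n$ dynamics

Collecting these results gives Theorem 2 of HS, with its parts in the original order.

**Theorem 2** *Consider any cyclic $2\times2$ game and the dynamics (2) with finite sample size $n$ and rates $\gamma_1,\gamma_2\in(0,1]$.*

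1. *$E$ is unstable.*
2. *The boundary is attracting if $\gamma_1=\gamma_2=1$, and also if $n=1$.*
3. *The boundary is repelling if both $\gamma_k\le\frac{n-1}{2n}$.*
4. *For $n\ge2$ there is a threshold $\gamma(n)\in(\frac{n-1}{2n},1)$ such that the boundary is repelling if both rates lie below it, and attracting if both lie above it. The threshold tends to 1 as $n\to\infty$.*
5. *If $n\ge2$ and both $\gamma_k<\gamma(n)$, then the interior attractor $A_n$ is compact and annulus-shaped, meets neither $E$ nor the boundary, and attracts every interior orbit other than $E$. If $\gamma_k=\gamma c_k$ with fixed $c_k>0$, and $r$ is any positive integer, then for small enough $\gamma$ it is a closed invariant $C^r$ curve at distance of order $\sqrt\gamma$ from $E$.*
6. *For fixed $\gamma_1,\gamma_2<1$ the boundary is repelling for all large $n$. Every neighborhood of $A_\infty$ contains $A_n$ for all large $n$, and the distance from $A_n$ to $E$ has a positive lower bound independent of $n$.*

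*Proof.* Part 1 is (6). Parts 2, 3 and 4 follow from Lemma 3 and Proposition 1. Part 5 follows from Propositions 2 and 3. Part 6 follows from $\gamma(n)\to1$ and Proposition 2: a compact neighborhood of $A_\infty$ in $X$ contains all but finitely many of the $A_n$, and each remaining one is a compact subset of $X$. □

Two remarks on the wording are in order. HS state part 4 for any $n$, but $n\ge2$ must be meant, since for $n=1$ it would contradict part 2. They also leave "annulus-shaped" and "smooth" undefined. We have made the first precise in Section 4.2. We take the second in the sense usual for bifurcating invariant circles, in which the bound on $\gamma$ depends on the order of smoothness $r$.

## 5 Conclusion

The effect of sampling more than one individual can be read off from (5). A decreasing multiplier turns a constant of motion into a Lyapunov function. The resulting attraction is of fourth order in the distance to the equilibrium, while overshooting is of second order, and the invariant curve lies where the two balance.

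The proof also settles two points that HS leave open for $n\ge2$. Their footnote 4 suggests that for small $\gamma$ the attractor near $E$ attracts all other interior orbits. This is contained in part 5 above.

Their footnote 9 concerns rates that decline like $1/t$. If the rates in round $t$ are $c_k/t$ with $0<c_k\le1$, then (8) gives, for any interior orbit and all large $t$,
$$V(z_{t+1})\le V(z_t)-\kappa|z_t|^4/t+2C/t^2 .$$
So $V(z_t)$ converges and $\sum_t|z_t|^4/t<\infty$. A subsequence of the orbit then tends to $E$, so the limit of $V(z_t)$ is zero and play converges to the Nash equilibrium.
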